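# Drifting Without a Loss: A Smooth Field that Reaches Every Target from Any Finite-Entropy Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting model trains a one-step generator by moving its samples along a field estimated from a minibatch. The field need not be the gradient of a loss, and we show that this freedom yields a convergence guarantee. In every dimension, we give an explicit real-analytic field that is estimated without bias from four real and five generated samples, and that vanishes identically only when the two distributions match. Suppose that each drifted target is fitted exactly and that the step sizes decrease suitably. Then minibatch training converges almost surely to *every* distribution on $\mathbb R^d$, from every initialization with finite entropy relative to the logistic density, such as a Gaussian. The field is fixed throughout training, and no noise is injected. The rate we prove is logarithmic. In contrast, for $d\ge2$, the gradient flow of every smooth minibatch loss with a nondegenerate Hessian fails on an open set of targets and initializations, whatever its batch size.

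## 1 Introduction

Generative models are usually specified by a loss. Drifting Models [1] are specified by a motion. A field $V_{p,q}$, computed from samples of the data distribution $p$ and the generated distribution $q$, tells each generated sample where to go, and the generator is regressed onto the moved samples. The only design requirement is that $V_{p,p}=0$.

Every differentiable loss induces such a field, so fields form the larger design space. Deng et al. [1] put this generality at the center of their method. Later experiments suggest that non-conservative fields are not needed for sample quality [2]. This leaves a basic question: *can a field guarantee something that the usual losses cannot?*

In this paper, we show that a field can guarantee convergence. The reason is that a field may descend a quantity that no minibatch can evaluate. The entropy of $q$ is such a quantity. Its derivative along a smooth motion is an ordinary expectation, so a field can use entropy to push samples out of spurious wells. We weight this push by the squared mismatch between $p$ and $q$. This weight has an unbiased estimate, and it turns off at $q=p$.

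The resulting field uses nine samples per step in every dimension. When the drifted targets are fitted exactly and the step sizes decrease suitably, training converges almost surely to every target from every initialization of finite relative entropy (Theorem 3.2). We need no assumption on the target or on the trajectory. We also prove a logarithmic rate that is uniform over targets and extends to generators with finitely many outputs.

We then show that, for $d\ge2$, no smooth minibatch loss with a nondegenerate Hessian has this property (Theorem 4.1). This class contains every smooth minibatch loss that dominates the squared Maximum Mean Discrepancy (MMD) of a smooth characteristic kernel. The losses may be non-convex and may use any batch size.

## 2 Related Work

**Drifting Models.** Identifiability, meaning that $V_{p,q}\equiv0$ implies $p=q$, is known for the Gaussian and Laplace mean-shift fields [1, 3]. Connections to Wasserstein gradient flows appear in [4, 5], and time-averaged finite-particle bounds in [7]. Stéphanovitch and Aamari [6] prove that fixed-bandwidth mean-shift drifting can be slow. They also obtain exponential convergence near reference distributions by using a continuum of bandwidths. Franz et al. [2] ask whether $V_{p,q}$ is a gradient in $x$ for frozen $q$, which is a weaker property than being induced by a loss.

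**MMD Flows.** Global guarantees for MMD flows and their noisy, regularized or adaptive variants rely on conditions along the trajectory [8–11]. Unconditional convergence is known for the singular Coulomb kernel between suitably regular densities [12, 13]. For smoother Riesz kernels, the results of [13] are local. Stationary states other than the target are exhibited in [14]. To our knowledge, no earlier smooth, time-independent field with a fixed batch size is proved to converge for every target.

**Stein Methods.** Our entropy term is the kernelized Stein field of SVGD [15], which requires the score of its target. Its extension to entropy-regularized objectives is due to Wang and Liu [16]; see also [17]. At a fixed temperature, such an objective has a biased minimizer. Our finite-generator bound uses the joint-entropy method of Banerjee et al. [18].

**Annealing.** Mean-field Langevin dynamics removes this bias through injected noise and a cooling schedule [19]. Noise that depends on the current loss is also an established idea in global optimization [20]. Our contribution is to combine a loss-dependent temperature with the Stein field so that the result has both an exact Lyapunov function and an unbiased finite-batch estimate.

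**Flat Limits.** On a small cluster of points, a smooth kernel behaves like a polynomial one [21]. We use this principle to construct traps for general losses.

## 3 A Convergent Drifting Field

### 3.1 Training with a Field

All distributions are Borel probability measures on $\mathbb R^d$, and convergence is weak convergence. We call a function *smooth* if it and its derivatives of every order are bounded. A *batch field* has the form

$$V_{p,q}(x)=\mathbb E\,\hat V(x),\qquad \hat V(x)=K(x;\,y_1^+,\dots,y_m^+;\,y_1^-,\dots,y_n^-),$$

where $K$ is smooth, and the positives $y^+\sim p$ and negatives $y^-\sim q$ are independent. With a fresh batch and a step size $\eta_i$, the fixed-point iteration of [1] reads

$$f_{i+1}=f_i+\eta_i\hat V_i\circ f_i,\qquad q_{i+1}=(\mathrm{id}+\eta_i\hat V_i)_\#q_i. \tag{1}$$

That is, the generator $f_{i+1}$ fits the frozen target exactly. The associated *mean flow* is

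$$\partial_tq_t+\operatorname{div}(q_tV_{p,q_t})=0. \tag{2}$$

It is well posed because $V$ is Lipschitz in $x$, and in $q$ for the bounded-Lipschitz metric. These dynamics never split an atom, so some condition on $q_0$ is unavoidable.

We also consider a *table generator*, whose parameters are $N$ outputs initialized independently from $q_0$. Its generated distribution is the empirical measure of these outputs, and negatives are drawn from it with replacement. In this case, (1) is one gradient step on the stop-gradient regression loss over all entries.

### 3.2 Designing the Field

Let $\phi(x)=(\tanh x_1,\dots,\tanh x_d)$, and let $\pi(x)=\prod_j\frac12\operatorname{sech}^2x_j$ be the logistic density. Write $\operatorname{Ent}(q)=\mathrm{KL}(q\|\pi)\ge0$. This is finite for every nondegenerate Gaussian and every finite mixture of them.

**Kernel.** We use

$$k(x,y)=\prod_{j=1}^d\Big(1-\frac{\phi_j(x)\phi_j(y)}{4d}\Big)^{-1}.$$

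Let $\mathcal H$ be the space of vector fields whose coordinates lie in the reproducing kernel Hilbert space of $k$. Define the witness function and the squared MMD by

$$u(x)=\int k(x,y)\,d(q-p)(y),\qquad D=D(p,q)=\int u\,d(q-p).$$

We have $0\le D\le2$, and $D(p,q_i)\to0$ implies $q_i\to p$ (Appendix A.1).

**Two Directions.** When samples move with velocity $X$, the mismatch $D$ changes at rate $2\int X\cdot\nabla u\,dq$. The entropy changes at rate $-\int\mathcal TX\,dq$, where $\mathcal TX=\operatorname{div}X-2\phi\cdot X$. Set

$$G(x)=\mathbb E_{z\sim q}[k(x,z)\nabla u(z)],\qquad R(x)=\mathbb E_{z\sim q}[\nabla_zk(x,z)-2\phi(z)k(x,z)].$$

By the reproducing property, every $X\in\mathcal H$ satisfies

$$\langle G,X\rangle=\int X\cdot\nabla u\,dq,\qquad \langle R,X\rangle=\int\mathcal TX\,dq. \tag{3}$$

Our field is

$$\boxed{\,V_{p,q}=-G+cD^2R,\qquad c=\frac1{32d}.\,} \tag{4}$$

Intuitively, $-G$ reduces the mismatch and $R$ spreads the samples out. The factor $cD^2$ is a temperature that the current state sets for itself.

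**Stochastic Training.** The quantity

$$\hat D_{ab}=k(y_a^-,y_b^-)-k(y_a^-,y_b^+)-k(y_a^+,y_b^-)+k(y_a^+,y_b^+)$$

is unbiased for $D$ when $a\ne b$. By independence, Algorithm 1 is unbiased for (4). Hence (4) is a real-analytic batch field with $m=4$ and $n=5$.

> **Algorithm 1: One training step.**
> 1. Draw $y_1^+,\dots,y_4^+\sim p$ and $y_1^-,\dots,y_4^-,z\sim q$.
> 2. Compute $F=\nabla_zk(z,y_1^+)-\nabla_zk(z,y_1^-)$ and $\hat\lambda=c\,\hat D_{12}\hat D_{34}$.
> 3. Set $\hat V(x)=k(x,z)F+\hat\lambda\,[\nabla_zk(x,z)-2\phi(z)k(x,z)]$.
> 4. Fit the generator to the frozen target $x+\eta\hat V(x)$, where $x=f(\epsilon)$.

For $d\ge2$, this field is not induced by any loss, because it has nonzero curl. Take $p=\delta_a$ and $q=(1-\varepsilon)\delta_a+\varepsilon\delta_b$, with $a=e_1$ and $b=e_1+e_2$. Then $V(x)=-\varepsilon k(x,a)v+O(\varepsilon^2)$ in $C^1$, for a constant vector $v$ with $v_2\neq0$. Since $k(x,a)$ is a nonconstant function of $x_1$ alone, $\partial_1V_2\ne\partial_2V_1$ for small $\varepsilon$.

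### 3.3 Equilibrium and Convergence

Clearly $V_{p,p}=0$. The converse holds for all distributions, with an explicit modulus.

**Proposition 3.1 (Equilibrium).** *There is a constant $C=C(d)$ such that, for all $p\ne q$,*

$$\|V_{p,q}\|_{\mathcal H}\ge\exp\big(-C/D(p,q)^2\big).$$

Intuitively, zero drift would make $q$ a Gibbs distribution for $u$ at temperature $cD^2$. At such a low temperature, $q$ would sit near the global minimum of $u$. This is incompatible with $\int u\,dq-\int u\,dp=D$.

**Lyapunov Function.** By (3) and (4), the mean flow satisfies

$$\frac d{dt}\Big[c\operatorname{Ent}(q_t)-\frac1{2D}\Big]=-c\langle R,V\rangle+\frac{\langle G,V\rangle}{D^2}=-\frac{\|V\|_{\mathcal H}^2}{D^2}. \tag{5}$$

The bracket is infinite on empirical measures other than $p$, and the algorithm never evaluates it. It can tend to $-\infty$ only if $D\to0$. This leads to our main result.

**Theorem 3.2 (Convergence).** *For every $d\ge1$, there are $C,\eta_{\max}>0$ with the following property. Let $p$ be any distribution on $\mathbb R^d$, let $\operatorname{Ent}(q_0)<\infty$, and use the field (4).*

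*(a) The mean flow converges to $p$. For every $\varepsilon>0$, the total time during which $D(p,q_t)\ge\varepsilon$ is at most $(1+\operatorname{Ent}(q_0))\,e^{C/\varepsilon^2}$.*

*(b) Suppose that the deterministic steps $0<\eta_i\le\eta_{\max}$ are nonincreasing, with $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^{7/5}<\infty$. Then the minibatch iterates (1) converge to $p$ almost surely.*

*(c) Run $T$ steps with the constant step size $T^{-5/8}\le\eta_{\max}$. For a table generator with $N$ entries and every $\varepsilon>0$,*

$$\frac1T\sum_{i<T}\mathbb P\big(D(p,q_i)\ge\varepsilon\big)\le e^{C/\varepsilon^2}\Big(\frac{1+\operatorname{Ent}(q_0)}{T^{1/4}}+\frac1N\Big).$$

*Here $q_i$ is the empirical measure of the table, and $\operatorname{Ent}(q_0)$ refers to the law of an initial entry. For the unconstrained generator, the same bound holds without the term $1/N$.*

For example, $\eta_i=\eta(i+1)^{-3/4}$ with $\eta\le\eta_{\max}$ satisfies (b). The target may be discrete, singular or heavy-tailed. The proofs are in Appendix A.

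### 3.4 Drifting in Feature Space

A frozen encoder can be added without losing convergence. Let $\kappa$ be a $C^\infty$ positive semidefinite kernel on the closed cube $Q=[-1,1]^d$. For example, $\kappa$ may be a sum of Gaussian kernels on the features of smooth encoders.

**Proposition 3.3 (Encoders).** *Replace $k(x,y)$ by $k(x,y)+\kappa(\phi(x),\phi(y))$ in $u$ and $D$, and hence in step 2 of Algorithm 1. Keep the original $k$ in step 3. For suitable $c,\eta_{\max}>0$ depending only on $d$ and $\kappa$, the convergence statements of Theorem 3.2(a) and (b) remain true.*

We do not claim the explicit rates in this case.

## 4 Drifting Fields of Losses

A *smooth batch loss* is a functional

$$L(p,q)=\mathbb E\,\ell(y_1^+,\dots,y_m^+;\,y_1^-,\dots,y_n^-),\qquad L\ge0,\quad L(p,p)=0,$$

where $\ell$ is smooth and $m,n$ are arbitrary. We may take $\ell$ symmetric in the negatives. The first and second variations of $L$ in $q$ are

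$$u_{p,q}(x)=n\,\mathbb E\,\ell(y^+;x,y_2^-,\dots),\qquad h_{p,q}(x,x')=n(n-1)\,\mathbb E\,\ell(y^+;x,x',y_3^-,\dots).$$

The induced field is $V^L=-\nabla u_{p,q}$. Its minibatch estimate is obtained by dropping the expectation.

**Nondegeneracy.** We call $L$ *nondegenerate* if, at some point $a\in\mathbb R^d$, the matrix

$$\mathsf H=\big(\partial_x^\alpha\partial_{x'}^\beta h_{\delta_a,\delta_a}(a,a)\big)_{1\le|\alpha|,|\beta|\le8}$$

is positive definite. Intuitively, near one point mass, the loss responds quadratically to errors in the moments up to order eight.

This holds whenever $L\ge\mathrm{MMD}_\kappa^2$ for some smooth characteristic kernel $\kappa$ (Appendix B.1). In particular, adding an arbitrarily small multiple of a Gaussian squared MMD makes any smooth batch loss nondegenerate.

Below, $\operatorname{dist}$ denotes the bounded-Lipschitz metric.

**Theorem 4.1 (Traps).** *Let $d\ge2$, and let $L$ be a nondegenerate smooth batch loss. There are constants $\beta,C_L>0$ and a nonempty, weakly open set of pairs $(p,q_0)$ for which the following holds with the field $V^L$.*

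*(a) The mean flow satisfies $\operatorname{dist}(q_t,p)\ge\beta$ for all $t\geq0$.*

*(b) For any deterministic step sizes $\eta_i\geq0$, with probability at least $1-C_L\sum_i\eta_i^2$, the iterates (1) satisfy $\operatorname{dist}(q_i,p)\ge\beta$ for all $i$.*

Intuitively, a polynomial in two or more variables can have so many local minima that masses placed at them control every moment up to its degree. Small errors in those masses can then create the very wells that keep them apart. The proof is in Appendix B. Part (a) also applies to powers of $L$, whose flows are time changes of the flow of $L$.

Finite Gaussian mixtures are weakly dense, so Theorems 3.2 and 4.1 combine as follows.

**Corollary 4.2 (Separation).** *Let $d\ge2$, and let $L$ be a nondegenerate smooth batch loss. There are finite Gaussian mixtures $p,q_0$ and a step-size schedule with the following property. Under the update (1), the field (4) converges to $p$ almost surely, while $V^L$ stays at a fixed positive distance from $p$ with probability at least $0.99$.*

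## 5 Discussion and Conclusion

We have constructed a smooth, nine-sample drifting field that converges to every target from every finite-entropy initialization, provided that its drifted targets are fitted exactly. For $d\ge2$, no nondegenerate smooth batch loss has this property. This gives a precise sense in which designing the field directly is more powerful than deriving it from such a loss.

Several questions remain open. Our separation does not cover losses whose Hessian degenerates at every point mass, apart from time changes of nondegenerate ones. It also does not cover singular kernels. The traps that we construct may be small.

On the positive side, the rate is logarithmic and its constant depends on $d$. We have not analyzed neural generators that fit their targets only approximately, and we make no claim about practical performance or about the mean-shift field used in [1].

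## A Derivations for the Convergent Field

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $d$.

### A.1 Basic Estimates

**Coordinates.** Put $s=\phi(x)\in Q$ and $\rho=2\sqrt d$. In these coordinates, $\pi$ is uniform on $Q$, and

$$\partial_{x_j}=(1-s_j^2)\partial_{s_j},\qquad \mathcal TX=\sum_j\partial_{s_j}\big[(1-s_j^2)X_j\big].$$

The kernel is $\sum_\alpha\rho^{-2|\alpha|}s^\alpha s'^\alpha$. Its Hilbert space consists of the series $f=\sum_\alpha f_\alpha s^\alpha$ with $\|f\|^2=\sum_\alpha\rho^{2|\alpha|}f_\alpha^2<\infty$. Since $\rho\ge2$, both $f$ and its first derivatives are bounded by $C\|f\|$. Using $\|u\|^2=D$, we obtain

$$\|R\|_{\mathcal H}\le C,\qquad \|\hat V\|_{\mathcal H}\le C,\qquad \|G\|_{\mathcal H}\le C\sqrt D. \tag{6}$$

**Witness.** The coefficients of $u$ satisfy $|u_\alpha|\le2\rho^{-2|\alpha|}$. By Bernoulli's inequality,

$$\sum_j\sup_Q|\partial_{s_j}u|\le2\sum_\alpha|\alpha|(4d)^{-|\alpha|}=\tfrac12\big(1-\tfrac1{4d}\big)^{-d-1}\le1. \tag{7}$$

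In particular, $D\le\max_Qu-\min_Qu\le2$.

**Weak Convergence.** We have $D=\sum_\alpha\rho^{-2|\alpha|}\big(\int\phi^\alpha\,d(q-p)\big)^2$. If $D(p,q_i)\to0$, all moments of $\phi_\#q_i$ converge, so $\phi_\#q_i\to\phi_\#p$ on the compact set $Q$. The limit gives full mass to the open cube. Hence $q_i\to p$ on $\mathbb R^d$.

### A.2 Proof of Proposition 3.1

Let $D>0$ and $\lambda=cD^2$. Let $\mu$ be the distribution proportional to $e^{-u/\lambda}\pi$, and put $g=u-\int u\,d\mu$.

**The Gibbs Distribution is Nearly Minimizing.** Let $s^*$ minimize $u$ on $Q$, and put $\theta=D/8$. The set $(1-\theta)s^*+\theta Q$ has $\pi$-measure $\theta^d$. On this set, $u\le\min_Qu+2\theta$ by (7). Therefore

$$\int u\,d\mu\le\int u\,d\mu+\lambda\,\mathrm{KL}(\mu\|\pi)=-\lambda\log\int e^{-u/\lambda}d\pi\le\min_Qu+2\theta+\lambda d\log\frac1\theta.$$

The last two terms sum to at most $2\theta+\lambda d/\theta=D/2$. Since $\int u\,dp\ge\min_Qu$, we get

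$$\int g\,dq=D+\int u\,dp-\int u\,d\mu\ge D/2. \tag{8}$$

**A Test Field.** Consider the norm $\|f\|_{\mathcal A}=\sum_\alpha|f_\alpha|\rho^{|\alpha|}$. It is submultiplicative, and it dominates both the Hilbert norm and the supremum on $Q$. Moreover,

$$\|u\|_{\mathcal A}\le U:=2(1-1/\rho)^{-d},\qquad \|g\|_{\mathcal A}\le2U.$$

Let $M_j$ average a function over $s_j\in[-1,1]$. Let $B_j$ act on the variable $s_j$ by

$$B_js_j^l=-\frac1{l+1}\sum_{\substack{0\le i<l\\ i\equiv l-1\ (\mathrm{mod}\ 2)}}s_j^i.$$

Both operators are contractions for $\|\cdot\|_{\mathcal A}$. On monomials, one checks that

$$\partial_{s_j}\big[(1-s_j^2)B_jf\big]=f-M_jf.$$

The function $F=e^{-u/\lambda}g$ has mean zero under $\pi$. Put $Y_j=B_jM_1\cdots M_{j-1}F$. The sum defining $\mathcal TY$ telescopes, which gives $\mathcal TY=F$. Hence $X=e^{u/\lambda}Y$ satisfies

$$\lambda\mathcal TX-X\cdot\nabla u=\lambda g,\qquad \|X\|_{\mathcal H}\le2\sqrt d\,Ue^{2U/\lambda}.$$

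**Conclusion.** By (3) and (8), $\langle V,X\rangle=\lambda\int g\,dq\ge\lambda D/2$. The Cauchy–Schwarz inequality gives

$$\|V\|_{\mathcal H}\ge\frac{cD^3}{4\sqrt d\,U}\exp\Big(-\frac{2U}{cD^2}\Big)\ge e^{-C/D^2},$$

where the last step uses $D\le2$. ∎

### A.3 Proof of Theorem 3.2(a)

If $q_0=p$, the flow is constant. Otherwise, (6) gives $|\dot D|\le CD$, so $D$ remains positive. The flow maps are diffeomorphisms, and the change-of-variables formula gives $\frac d{dt}\operatorname{Ent}(q_t)=-\langle R,V\rangle$. Thus (5) holds.

At any time $t_1$ with $D(p,q_{t_1})\ge\varepsilon$, integrating (5) and using $\operatorname{Ent}\ge0$ yields

$$\frac14\int_0^{t_1}\|V\|_{\mathcal H}^2\,dt\le c\operatorname{Ent}(q_0)+\frac1{2\varepsilon}.$$

By Proposition 3.1, the integrand is at least $e^{-2C/\varepsilon^2}$ whenever $D\ge\varepsilon$. Since $t_1$ was an arbitrary time with $D\geq\varepsilon$, this bounds the total length of that set of times, as claimed.

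The function $t\mapsto D(p,q_t)$ is Lipschitz, and each of its positive superlevel sets has finite length. It therefore tends to zero. ∎

### A.4 Proof of Theorem 3.2(b)

**One Step.** Choose $\eta_{\max}\le1$ so that $\eta_{\max}\|\nabla\hat V\|_\infty\le\frac12$ for every batch. Each update is then a diffeomorphism, and

$$\operatorname{Ent}(q_{i+1})-\operatorname{Ent}(q_i)=-\int\Big[\log\det(I+\eta_i\nabla\hat V_i)+\log\frac{\pi(x+\eta_i\hat V_i)}{\pi(x)}\Big]dq_i.$$

The Hessian of $\log\pi$ is bounded. Taylor expansion and (3) give

$$\begin{aligned}\operatorname{Ent}(q_{i+1})-\operatorname{Ent}(q_i)&=-\eta_i\langle R_i,\hat V_i\rangle+O(\eta_i^2),\\ D_{i+1}-D_i&=2\eta_i\langle G_i,\hat V_i\rangle+O(\eta_i^2).\end{aligned} \tag{9}$$

**A Regularized Lyapunov Function.** The function in (5) is singular at $D=0$, so we regularize it. This affects only the analysis. Put $\delta_i=\eta_i^{1/5}$ and

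$$\mathcal F_i=c\operatorname{Ent}(q_i)-\frac1{2(D_i+\delta_i)},\qquad \Gamma_i=\frac{G_i}{(D_i+\delta_i)^2}-cR_i.$$

Since $\delta_{i+1}\le\delta_i$ and $t\mapsto-1/t$ is concave, (9) implies

$$\mathcal F_{i+1}-\mathcal F_i\le\eta_i\langle\Gamma_i,\hat V_i\rangle+C\eta_i^2/\delta_i^2. \tag{10}$$

Dropping the index, (4) gives $(D+\delta)^2\Gamma=-V-c(2D\delta+\delta^2)R$. Using $2D\delta+\delta^2\le2\delta(D+\delta)$, Young's inequality and $D+\delta\le3$, we find

$$\langle\Gamma,V\rangle\le-\frac{\|V\|^2}{(D+\delta)^2}+\frac{2c\delta\|R\|\|V\|}{D+\delta}\le-\frac{\|V\|^2}{18}+C\delta^2. \tag{11}$$

Summing (10) gives

$$\mathcal F_T+\frac1{18}\sum_{i<T}\eta_i\|V_i\|^2\le\mathcal F_0+Z_T+C\sum_{i<T}\eta_i^{7/5}, \tag{12}$$

where $Z_T=\sum_{i<T}\eta_i\langle\Gamma_i,\hat V_i-V_i\rangle$ is a martingale.

**Almost Sure Convergence.** By (6), $\|\Gamma_i\|\le C\delta_i^{-3/2}$. Hence $\mathbb EZ_T^2\le C\sum_i\eta_i^{7/5}$, and $Z_T$ converges almost surely. The right side of (12) is thus bounded by a finite random variable $B$.

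Whenever $D_T\ge\varepsilon$, we have $\mathcal F_T\ge-1/(2\varepsilon)$, and so $\sum_{i<T}\eta_i\|V_i\|^2\le18B+9/\varepsilon$. Proposition 3.1 now shows that, almost surely,

$$\sum_{i:\,D_i\ge\varepsilon}\eta_i<\infty\qquad\text{for every }\varepsilon>0. \tag{13}$$

Because $\sum_i\eta_i=\infty$, we have $D_i<\varepsilon$ infinitely often. Also $|D_{i+1}-D_i|\le C\eta_i$, so every descent from at least $2\varepsilon$ to below $\varepsilon$ contributes at least $\varepsilon/C$ to (13). There can be only finitely many disjoint descents. Thus $D_i<2\varepsilon$ eventually, and $D_i\to0$. ∎

### A.5 Proof of Theorem 3.2(c)

**Unconstrained Generator.** Take expectations in (12), with constant $\eta$ and $\delta=\eta^{1/5}$. Since $\mathcal F_0\le c\operatorname{Ent}(q_0)$ and $\mathcal F_T\ge-1/(2\delta)$,

$$\frac1T\sum_{i<T}\mathbb E\|V_i\|^2\le C\Big(\frac{\operatorname{Ent}(q_0)+\eta^{-1/5}}{T\eta}+\eta^{2/5}\Big). \tag{14}$$

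For $\eta=T^{-5/8}$, the right side is at most $C(1+\operatorname{Ent}(q_0))T^{-1/4}$. Proposition 3.1 and Markov's inequality give the claim.

**Table Generator.** Let $\omega$ record all positives and all table indices selected as negatives. It is independent of the initial entries.

Given $\omega$, each step is a block-triangular map of $\mathbb R^{dN}$. The at most five selected entries are updated by a map with derivative $I+O(\eta)$ that involves only those entries. Every other entry is then moved by $\mathrm{id}+\eta\hat V$. After decreasing $\eta_{\max}$ if necessary, this map is a diffeomorphism. Its log-Jacobian at $(x^1,\dots,x^N)$ is

$$\eta\sum_{j=1}^N\operatorname{div}\hat V(x^j)+O(\eta+N\eta^2).$$

Define

$$\mathcal E_i=\frac1N\,\mathbb E_\omega\,\mathrm{KL}\big(\operatorname{Law}(x_i^1,\dots,x_i^N\mid\omega)\,\big\|\,\pi^{\otimes N}\big).$$

Then $\mathcal E_i\ge0$ and $\mathcal E_0=\operatorname{Ent}(q_0)$. By change of variables,

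$$\mathcal E_{i+1}-\mathcal E_i=-\eta\,\mathbb E\langle R_i,\hat V_i\rangle+O(\eta^2+\eta/N),$$

where $R_i$ is computed from the empirical measure.

The second line of (9), the bound (11) and the unbiasedness of $\hat V_i$ all hold for empirical measures. We can therefore sum (10) in expectation with $\mathcal E_i$ in place of the entropy. This gives (14) with an additional term $C/N$. ∎

### A.6 Proof of Proposition 3.3

Let $\Lambda$ be a uniform bound for the left side of (7) with the new witness, and take $c=1/(32d\Lambda)$. The proof of (8), with $\theta=D/(8\Lambda)$, is unchanged. The bounds (6) still hold, with constants depending on $\kappa$, and the new $D$ dominates the old one. Thus the convergence arguments in A.3 and A.4 apply once we show that $\inf\{\|V\|_{\mathcal H}:D\ge\varepsilon\}>0$ for every $\varepsilon>0$.

Both $V$ and $D$ extend continuously to the compact space of pairs of distributions on $Q$. It suffices to exclude a pair with $V=0$ and $D>0$.

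For such a pair, $\int(\lambda\mathcal TX-X\cdot\nabla u)\,dq=0$ for every field $X$ that is polynomial in $s$. By density, this holds for all $X\in C^1(Q)$. With $F$ as in A.2, put

$$Y_j=\frac1{1-s_j^2}\int_{-1}^{s_j}(I-M_j)M_1\cdots M_{j-1}F\,ds_j.$$

The integral vanishes at $s_j=\pm1$, so $Y$ is $C^\infty$ on $Q$, and again $\mathcal TY=F$. Testing with $X=e^{u/\lambda}Y$ gives $\int g\,dq=0$. This contradicts (8). ∎

## B Derivations for Losses

For a signed measure $\nu$, write $\langle\nu,f\rangle=\int f\,d\nu$ and $h(\nu,\nu)=\iint h\,d\nu\,d\nu$. Put $\|\nu\|_*=\sup\{\langle\nu,f\rangle:\|f\|_{C^9}\le1\}$. Replacing one sample at a time in the definition of $h$ gives

$$\|h_{p,q}-h_{p',q'}\|_{C^{18}}\le C\big(\|p-p'\|_*+\|q-q'\|_*\big). \tag{15}$$

Constants may now depend on $L$.

### B.1 The Loss at Equilibrium

**Lemma B.1.** *For every $p$, the function $u_{p,p}$ is constant, and $h_{p,p}(\nu,\nu)\ge0$ for every finite signed measure $\nu$ of total mass zero. If $L\ge\mathrm{MMD}_\kappa^2$ for a smooth characteristic kernel $\kappa$, then $L$ is nondegenerate.*

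*Proof.* For $\nu\neq0$ and $\theta\in(0,1)$, put $p_\theta=(1-\theta)p+\theta|\nu|/|\nu|(\mathbb R^d)$. Then $p_\theta+t\nu$ is a distribution for small $|t|$, and $L(p_\theta,p_\theta+t\nu)$ is minimized at $t=0$. Differentiating once and twice, and letting $\theta\to0$, proves the first statement.

Under the additional hypothesis, the same argument gives $h_{p,p}(\nu,\nu)\ge2\kappa(\nu,\nu)$. By finite differences, the matrix $\mathsf H$ at $a$ dominates twice the Gram matrix of the vectors $\partial_a^\alpha\kappa(\cdot,a)$, for $1\le|\alpha|\le8$, in the Hilbert space of $\kappa$.

Suppose that this Gram matrix is singular for every $a$. On an open set where its rank is maximal, we can locally choose a $C^\infty$ nonvanishing null vector $(c_\alpha(a))$. The operator $A=\sum_\alpha c_\alpha(a)\partial_a^\alpha$ annihilates both the constants and $a\mapsto\kappa(\cdot,a)$.

Choose a test function $\psi$ on that set with $A^*\psi\ne0$. The signed density $A^*\psi$ has total mass zero and zero kernel embedding. Its normalized positive and negative parts are distinct distributions with zero MMD, which is a contradiction. ∎

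### B.2 A Polynomial with Many Minima

**Lemma B.2.** *Let $d\ge2$ and $J=4^d$. There is a polynomial $P$ of degree eight with distinct nondegenerate local minima $z_1,\dots,z_J$ such that no nonzero polynomial of degree at most eight vanishes, together with its gradient, at all of them.*

*Proof.* Let $w(t)=(t^2-1)(t^2-4)$, and let $Z=\{\pm1,\pm2\}^d$. Put $S(x)=\sum_jx_j$ and

$$P_\tau(x)=\sum_jw(x_j)^2+\frac\tau3S(x)^3.$$

Each $z\in Z$ is a nondegenerate minimum of $P_0$. For small $\tau$, it continues to a nondegenerate minimum $z(\tau)$ of $P_\tau$, with

$$z_j-z_j(\tau)=\frac{\tau S(z)^2}{2w'(z_j)^2}+O(\tau^2). \tag{16}$$

Suppose that $g\ne0$ has degree at most eight and vanishes with its gradient at every $z(\tau)$. The products $\prod_jw(x_j)^{\gamma_j}x_j^{\beta_j}$ with $\beta_j\le3$ and $4|\gamma|+|\beta|\le8$ form a basis of the polynomials of degree at most eight. Hence

$$g=g_0+\sum_iw(x_i)g_i+\sum_{i,j}A_{ij}w(x_i)w(x_j).$$

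Here $A$ is a constant symmetric matrix, each of $g_0,\dots,g_d$ has degree at most three in each variable, and $g_1,\dots,g_d$ have total degree at most four. Normalize the coefficient vector to have norm one.

Taylor expansion gives, for $z\in Z$,

$$g(z)=O(\tau^2),\qquad \nabla g(z)=\nabla^2g(z)(z-z(\tau))+O(\tau^2).$$

A polynomial of degree at most three in each variable is determined by its values on $Z$. The first relation therefore gives $g_0=O(\tau^2)$, and the second gives $g_i=O(\tau)$. Consequently, $\partial_i\partial_jg(z)=2A_{ij}w'(z_i)w'(z_j)+O(\tau)$. Substituting this and (16) into the second relation yields

$$g_i(z)=\tau\sum_jA_{ij}\frac{S(z)^2}{w'(z_j)}+O(\tau^2),\qquad z\in Z. \tag{17}$$

Fix $j$, and choose $l\ne j$. This is where we use $d\ge2$. Apply to (17) the third divided difference in $z_j$ over all four roots of $w$, and the second divided difference in $z_l$ over three of them.

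The left side is annihilated, because its total degree is at most four. Every summand other than the $j$-th is quadratic in $z_j$ and is annihilated too. The $j$-th summand gives $\tau A_{ij}\sum_{w(t)=0}w'(t)^{-2}$. Thus $A_{ij}=O(\tau)$.

All coefficients of $g$ are now $O(\tau)$, which contradicts the normalization for small $\tau\ne0$. Take $P=P_\tau$. ∎

### B.3 Constructing the Trap

Translate the point of nondegeneracy to the origin. Choose disjoint closed balls $B_i=B(z_i,\varrho)$ on which $\nabla^2P\succeq2\gamma I$, for some $\gamma>0$. Take $\varrho$ small enough that the non-vanishing property of Lemma B.2 holds at every configuration $z'\in\prod_iB_i$.

We will choose a small scale $r$, and then a small amplitude $\varepsilon$ depending on $r$. Constants are independent of both, except in $O_r(\cdot)$. All estimates are uniform in $z'$.

For a function $f$ and a mass-zero functional $\nu$, define the vectors

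$$\mathsf j(f)=\big(\partial^\beta f(0)\big)_{1\le|\beta|\le8},\qquad \mathsf m(\nu)=\big(\langle\nu,x^\beta\rangle/\beta!\big)_{1\le|\beta|\le8}.$$

**Prescribing Moments.** By Lemma B.2 and duality, each vector $\xi$ equals $\mathsf m(\nu)$ for a functional of the form

$$\langle\nu,f\rangle=\sum_i\big[a_if(rz_i')+r\,b_i\cdot\nabla f(rz_i')\big],\qquad \sum_ia_i=0.$$

Using the pseudoinverse, we choose $(a,b)$ linearly in $\xi$ and continuously in $z'$, with $|a|+|b|\le Cr^{-8}|\xi|$. Taylor's theorem gives

$$|\langle\nu,f\rangle-\mathsf j(f)\cdot\xi|\le Cr|\xi|\,\|f\|_{C^9}. \tag{18}$$

**Prescribing the Potential.** Put $q=J^{-1}\sum_i\delta_{rz_i'}$ and $W(x)=\langle\nu,h_{q,q}(x,\cdot)\rangle$. By (15) and (18), the linear map $\xi\mapsto\mathsf j(W)$ equals $\mathsf H+O(r)$.

For small $r$, there is therefore a unique $\xi$ with $\mathsf j(W)=\mathsf j\big(r^8P(\cdot/r)\big)$. It is bounded and continuous in $z'$. Since $\|W\|_{C^9}\le C$,

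$$r^{-8}W(rz)=P(z)+\text{const}+O(r)\qquad\text{in }C^2\Big(\bigcup_iB_i\Big). \tag{19}$$

**Choosing the Target.** For small $\varepsilon$, define the distribution

$$p=\sum_i\big(J^{-1}-\varepsilon a_i\big)\,\delta_{r(z_i'-\varepsilon Jb_i)}.$$

Then $q-p=\varepsilon\nu+O_r(\varepsilon^2)$ when tested against $C^2$ functions. In particular, (18) gives $\|p-q\|_*\le C\varepsilon$ once $\varepsilon$ is small enough. By Lemma B.1 and (15), the following holds in $C^2$:

$$u_{p,q}(x)=\text{const}+\int_0^1\langle q-p,\,h_{p,p+t(q-p)}(x,\cdot)\rangle\,dt=\text{const}+\varepsilon W(x)+O_r(\varepsilon^2).$$

Together with (19), this shows that $z\mapsto\varepsilon^{-1}r^{-8}u_{p,q}(rz)$ has Hessian at least $\gamma I$ on each $B_i$. It has a unique critical point $\zeta_i(z')$ there, within $\varrho/4$ of $z_i$ and continuous in $z'$.

Brouwer's theorem gives a configuration with $\zeta_i(z')=z_i'$ for all $i$. Call the resulting pair $(p^*,q^*)$, and put $x_i=rz_i'$ and $u^*=u_{p^*,q^*}$. Then

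$$\nabla u^*(x_i)=0,\qquad \nabla^2u^*\succeq\gamma\varepsilon r^6I\quad\text{on }O_i:=B(x_i,\varrho'), \tag{20}$$

where $\varrho'=\min\{\varepsilon,r\varrho/2\}$ and the closed balls $O_i$ are disjoint. Since $u^*$ is not constant, $p^*\ne q^*$.

**Strict Minimality.** Let $q$ give mass $1/J$ to each $O_i$. Put $\chi=q-q^*$ and $\sigma^2=\sum_i\int_{O_i}|x-x_i|^2dq$. We claim that

$$L(p^*,q)-L(p^*,q^*)\ge\tfrac14\gamma\varepsilon r^6\sigma^2. \tag{21}$$

The left side equals $\langle\chi,u^*\rangle+\int_0^1(1-t)\,h_{p^*,q^*+t\chi}(\chi,\chi)\,dt$. By (20), the first term is at least $\frac12\gamma\varepsilon r^6\sigma^2$.

For the second term, note that the order-eight Taylor remainder of $f$ has gradient $O(r^8\|f\|_{C^9})$ on each $O_i$. Hence

$$|\langle\chi,f\rangle-\mathsf j(f)\cdot\mathsf m(\chi)|\le Cr^8\sigma\|f\|_{C^9}.$$

Apply this in both variables, and put $I_0=h_{q^*,q^*}(\chi,\chi)$, which is nonnegative by Lemma B.1. Because $\mathsf H$ is positive definite and $r$ is small, we obtain

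$$|\mathsf m(\chi)|^2\le C(I_0+r^{16}\sigma^2).$$

Consequently, every smooth $h$ satisfies $|h(\chi,\chi)|\le C\|h\|_{C^{18}}(I_0+r^{16}\sigma^2)$.

Now $\|\chi\|_*\le C\varrho'\le C\varepsilon$, so (15) gives $\|h_{p^*,q^*+t\chi}-h_{q^*,q^*}\|_{C^{18}}\le C\varepsilon$. For small $\varepsilon$, it follows that

$$h_{p^*,q^*+t\chi}(\chi,\chi)\ge I_0-C\varepsilon(I_0+r^{16}\sigma^2)\ge-C\varepsilon r^{16}\sigma^2.$$

This proves (21) when $r$ is small. From now on, $r$ and $\varepsilon$ are fixed.

### B.4 Proof of Theorem 4.1

**The Field Points Inward.** Let $\psi_j$ be a smooth, radially nonincreasing function about $x_j$ that equals one on $B(x_j,\varrho'/2)$ and vanishes outside $O_j$. By (20), $(x-x_j)\cdot\nabla u^*$ has a positive lower bound on the annulus between these radii.

By continuity, there is a positive $\beta\le\operatorname{dist}(p^*,q^*)/3$ such that

$$\nabla\psi_j\cdot V^L_{p,q}\ge0\qquad\text{whenever }\operatorname{dist}(p,p^*)\le\beta\text{ and }\operatorname{dist}(q,q^*)\le\beta. \tag{22}$$

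**A Barrier.** There is $\vartheta\in(0,\beta]$ such that the conditions

$$\operatorname{dist}(p,p^*)\le\vartheta,\qquad L(p,q)\le L(p^*,q^*)+\vartheta,\qquad \int\psi_j\,dq\ge\frac1J-\vartheta\ \ \text{for all }j \tag{23}$$

imply $\operatorname{dist}(q,q^*)<\beta$. Otherwise, take counterexamples with $\vartheta\to0$. They are tight. Any limit $q$ gives mass $1/J$ to each $O_j$ and satisfies $L(p^*,q)\le L(p^*,q^*)$. By (21), it equals $q^*$, which is a contradiction.

Let $\mathcal U$ be the set of pairs $(p,q_0)$ that satisfy (23) strictly with $\vartheta/2$ in place of $\vartheta$. This set is weakly open and contains $(p^*,q^*)$. For a pair in $\mathcal U$, the bound $\operatorname{dist}(q,q^*)<\beta$ implies $\operatorname{dist}(q,p)\ge\beta$. It remains to show that the dynamics preserve this bound.

**Mean Flow.** Up to the first time at which $\operatorname{dist}(q_t,q^*)=\beta$, the loss is nonincreasing. By (22), each $\int\psi_j\,dq_t$ is nondecreasing. Thus (23) would still hold at that time, which is impossible. This proves (a).

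**Minibatch Training.** Stop at the first index with $\operatorname{dist}(q_i,q^*)\ge\beta$. Before that index, Taylor expansion and (22) bound the increment of each of the $J+1$ quantities $L(p,q_i)$ and $-\int\psi_j\,dq_i$ by $\eta_i\xi_i+C\eta_i^2$. Here $\xi_i$ is a bounded martingale difference.

Suppose that $C\sum_i\eta_i^2\le\vartheta/4$, and that all $J+1$ stopped martingales stay below $\vartheta/4$. Then (23) holds at the stopping index, so that index cannot be finite. By Kolmogorov's maximal inequality, the martingale condition fails with probability at most $C\vartheta^{-2}\sum_i\eta_i^2$.

Enlarging $C_L$ makes the claimed bound trivial when $C\sum_i\eta_i^2>\vartheta/4$. This proves (b). ∎
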